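# Dense Hebbian neural networks: the critical dataset entropy for spurious states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a dense Hebbian network, trained with supervision on noisy examples, develops spurious states, that is, stable mixtures of several archetypes. For large datasets the answer depends only on the dataset entropy $\rho$. For every even interaction order $P\ge4$ we determine a critical value $\rho_c(P)$ as the root of a scalar equation. If $\rho\ge\rho_c$, no mixture, symmetric or not, is stable at any temperature and for any number of archetypes. If $\rho<\rho_c$, stable mixtures exist at low temperature, and the largest ones involve a number of archetypes of order $1/(\rho\log P)$. Adding examples therefore creates spurious states. For $P=4$ one has $\rho_c\simeq0.0695$, where the archetypes are already reconstructed with bit error $7.4\times10^{-5}$. We also prove that $\rho_c$ is the exact threshold for extensive energy barriers and for exponentially long trapping in the network of $N$ neurons, throughout the low-load regime $K=o(N^{P-1})$.

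## 1 Introduction

This paper studies the unwanted attractors of supervised Hebbian learning in dense networks, whose neurons interact in groups of $P>2$. In this protocol [1, 2] the network never sees the $K$ archetypes. It receives $M$ labelled examples of each, of quality $r$, and builds its couplings from the class averages. Agliari et al. [1] derived the replica symmetric phase diagram for the retrieval of one archetype. In that diagram the dataset enters through the entropy $\rho=(1-r^2)/(r^2M)$, and the performance approaches that of Hebbian storage as $\rho\to0$.

Hebbian storage has a well-known defect: mixtures of patterns are stable too. Amit, Gutfreund and Sompolinsky [3] analysed these states for $P=2$. For dense networks with binary patterns, Gayrard [4] proved that mixtures of every fixed odd number of patterns are fixed points up to loads of order $N^{P-1}/\log N$. For the corresponding free energy landscape, see [5, 6]. It is natural to ask how large the dataset must be before learning inherits this defect.

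The idea that the law of the patterns affects the stability of mixtures goes back to [3]. Roudi and Treves [7] found, by replica calculations and simulations, that non-binary coding destabilizes symmetric mixtures in pairwise threshold-linear networks. Pairwise networks with patterns interpolating between binary and Gaussian were studied in [8]. Testing symmetric mixtures, however, cannot show that spurious states are absent, since asymmetric ones in arbitrarily high dimension must also be excluded. We know of no earlier threshold of this kind for dense networks.

We find the threshold exactly, for every even $P\ge4$. The mechanism is simple. In a mixture, the fluctuations of the class averages leave some neurons with a nearly vanishing local field. These neurons respond to any imbalance between the mixed archetypes, and the interaction amplifies the response by a factor $P-1$.

The main step of the proof is an inequality for the trace of the Hessian in the directions orthogonal to the state. It bounds the *smallest* component of any stable mixture from below, uniformly in $K$ and in the temperature. Above the threshold this leaves only mixtures of at most four archetypes, which we exclude directly.

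Sec. 2 defines the model. Sec. 3 states the results on the critical entropy (Subsec. 3.1), the size of mixtures (Subsec. 3.2), and barriers and dynamics (Subsec. 3.3). Sec. 4 evaluates the threshold and Sec. 5 concludes. The proofs are in the Appendices.

## 2 The supervised network and its spurious states

Throughout, $P\ge4$ is even, $p=P-1$ and $q=P/p<2$. The archetype entries $\xi_i^\mu$, for $i\le N$ and $\mu\le K$, are independent uniform signs. Given these, the example entries $\eta_i^{\mu,a}$, $a\le M$, are independent signs with mean $r\xi_i^\mu$.

**Definition 1.** The class averages and their overlaps with $\sigma\in\{-1,1\}^N$ are
$$\hat\eta_i^\mu=\frac1{rM}\sum_{a=1}^M\eta_i^{\mu,a},\qquad n_\mu(\sigma)=\frac1N\sum_{i=1}^N\hat\eta_i^\mu\sigma_i .$$
The Hamiltonian is
$$\mathcal H(\sigma)=-\frac1{PN^{P-1}}\sum_{\mu=1}^K\ \sum_{i_1,\dots,i_P\text{ distinct}}\hat\eta_{i_1}^\mu\cdots\hat\eta_{i_P}^\mu\,\sigma_{i_1}\cdots\sigma_{i_P}. \tag{1}$$

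This is the Hamiltonian of [1] up to a positive factor, which we absorb into the temperature $T$. In the large-dataset regime used in [1], $M\to\infty$ at fixed $\rho>0$, a class average converges in law to a uniform sign plus an independent $\mathcal N(0,\rho)$ variable.

**Definition 2.** Let $\hat\eta=\xi+\sqrt\rho\,\mathbf Z\in\mathbb R^K$, where $\xi$ is a vector of uniform signs and $\mathbf Z$ is an independent standard Gaussian vector. Put $L_T(t)=T\log2\cosh(t/T)$ and $L_0(t)=|t|$. The low-load pressure is
$$\mathcal A_{\rho,T}(h)=F(h)-\frac1q\sum_{\mu=1}^K|h_\mu|^q,\qquad F(h)=\mathbb E\,L_T(h\cdot\hat\eta). \tag{2}$$
A *stable state* is a local maximum of $\mathcal A=\mathcal A_{\rho,T}$, strict or not. Its *order* $\ell$ is the number of its nonzero components. It is *spurious* if $\ell\ge2$.

**Remark 1.** At a critical point, $\bar n=\nabla F(h)$ satisfies $h_\mu=\bar n_\mu^{\,p}$. This gives the self-consistency equations
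$$\bar n_\mu=\mathbb E\Big[\hat\eta^\mu\tanh\Big(\frac1T\sum_\nu\bar n_\nu^{P-1}\hat\eta^\nu\Big)\Big].$$
On a coordinate axis, $\mathcal A/T$ is the low-load pressure of [1] in the large-dataset regime. In the notation used there, $1/T=\tilde\beta P/2$, and our overlaps are larger by a factor $1+\rho$. Proposition 3 connects (2) with (1) without any replica assumption.

**Definition 3.** A *majority configuration* is a $\sigma$ such that, for some $\mu$ and some fixed sign, $\pm\sigma_i\hat\eta_i^\mu\ge0$ for all $i$. The *barrier* is
$$B_N=\max_\sigma\ \min_{\text{paths}}\ \max_{\sigma'\in\text{path}}\big(\mathcal H(\sigma')-\mathcal H(\sigma)\big),$$
where paths go from $\sigma$ to a majority configuration by single flips.

In the Metropolis dynamics at $T>0$, each neuron flips at rate $\min(1,e^{-\Delta\mathcal H/T})$. For $\zeta>0$, let $\tau_\zeta$ be the first time at which $\|n(\sigma)-\nabla F(h)\|_\infty\le\zeta$ for some non-spurious stable state $h$. Put $t_N(\zeta)=1+\max_\sigma\mathbf E_\sigma\tau_\zeta$, where the expectation is over the dynamics only.

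The non-spurious states at $T>0$ include the paramagnet $h=0$. It is stable because $F$ is smooth and even and $q<2$.

## 3 Analytical findings

Let $\varphi$ be the standard Gaussian density, and set
$$g_0(z)=\operatorname{erf}\Big(\frac z{\sqrt2}\Big),\qquad J(z)=\frac{g_0(z)}{2z\varphi(z)}=\sum_{j\ge0}\frac{z^{2j}}{(2j+1)!!},\qquad G(z)=\frac{g_0(z)+g_0(3z)}{4z\varphi(z)}.$$

**Definition 4.** Let $x_P$ and $y_P$ be the positive solutions, unique by Lemma 1, of
$$G(x_P)=2(P-1)+(P-2)\frac{3+e^{-4x_P^2}}{6x_P^2},\qquad J(y_P)=P-1. \tag{3}$$
The *critical entropy* is $\rho_c(P)=1/(3x_P^2)$.

### 3.1 The critical entropy

**Proposition 1.** *Let $K\ge3$.*

*(i) If $\rho\ge\rho_c(P)$, there is no spurious state at any $T\ge0$. At $T=0$ the stable states are exactly the $2K$ points $\pm(\mathbb E|\hat\eta^1|)^p\,e_\mu$.*

*(ii) If $\rho<\rho_c(P)$, spurious states exist for all sufficiently small $T\ge0$.*

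At positive temperature the first conclusion also holds for finite datasets.

**Corollary 1.** *Fix $\rho\ge\rho_c(P)$ and $T>0$. Replace $\hat\eta$ in (2) by exact class averages of $M$ examples with $r^2=1/(1+\rho M)$. There is $M_0$, independent of $K$, such that no spurious state exists for $M\ge M_0$.*

### 3.2 The size of the mixtures

**Proposition 2.** *Let $\rho>0$.*

*(i) For all $K$ and $T\ge0$, the order of every spurious state satisfies*
$$3\le\ell<\frac1{\rho\,y_P^2}<\frac{5\rho_c}{\rho}.$$

*(ii) Let $\ell\le K$ be odd, with*
$$3\le\ell<\frac1{\rho\,x_P^2}=\frac{3\rho_c}{\rho}.$$
*For all sufficiently small $T\ge0$ there are at least $2^\ell\binom K\ell$ stable states of order $\ell$.*

Both $x_P^2$ and $y_P^2$ are asymptotic to $2\log P$, so the two bounds agree to leading order for large $P$. In particular, any positive entropy caps the order of the mixtures, whereas every odd order occurs for binary patterns [4]. Propositions 1 and 2 and Corollary 1 are proved in Appendix A.

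### 3.3 Barriers and dynamics in the low-load regime

**Proposition 3.** *Let $N\to\infty$ with*
$$M\to\infty,\qquad \frac{1-r^2}{r^2M}\to\rho\in(0,\infty),\qquad 3\le K=o(N^{P-1}).$$

*(i) If $\rho\ge\rho_c(P)$, then $B_N/N\to0$ in probability. For all $T,\zeta>0$, also $N^{-1}\log t_N(\zeta)\to0$ in probability.*

*(ii) If $\rho<\rho_c(P)$, there are $b,T_0,\zeta_0>0$ such that, for $0<T<T_0$ and $0<\zeta<\zeta_0$, we have $B_N\ge bN$ and $t_N(\zeta)\ge e^{bN}$ with probability tending to one.*

The proof is in Appendix B.

**Remark 2.** The proof uses only that the $\hat\eta_i^\mu$ are i.i.d., centred, uniformly sub-Gaussian and convergent in law to $\xi^1+\sqrt\rho Z$. It therefore also applies when known binary patterns are deliberately perturbed by Gaussian noise before storage. The smallest noise variance that removes all extensive spurious barriers is $\rho_c(P)$.

## 4 Numerical findings

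The threshold corresponds to the dataset size $M_c=(1-r^2)/(r^2\rho_c)$. In the limit of Proposition 3, a majority configuration differs from its archetype, up to a global sign, on a fraction $\varepsilon(\rho)=\mathbb P(Z>\rho^{-1/2})$ of the sites. Solving (3) gives the following values, which are not used in the proofs.

| $P$ | $\rho_c$ | $r^2M_c/(1-r^2)$ | $\varepsilon(\rho_c)$ |
|---|---|---|---|
| 4 | 0.0695 | 14.39 | $7.4\times10^{-5}$ |
| 6 | 0.0553 | 18.09 | $1.1\times10^{-5}$ |
| 8 | 0.0489 | 20.45 | $3.1\times10^{-6}$ |

The phase diagrams of [1] are drawn for $\rho=0.1$ and $\rho=0.05$. For $P=4$ and $P=6$, these two values lie on opposite sides of the transition.

As $z\to\infty$, both $G(z)$ and $J(z)$ are asymptotic to $1/(2z\varphi(z))$. Hence $x_P\varphi(x_P)\sim1/(4P)$ and $y_P\varphi(y_P)\sim1/(2P)$. It follows that $x_P^2-y_P^2\to2\log2$ and
$$\frac1{\rho_c(P)}=6\log P+3\log\log P+3\log\frac{16}\pi+o(1),\qquad \varepsilon(\rho_c)\sim\frac{\pi}{128\sqrt3\,P^3\log^2P}.$$

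## 5 Conclusion and outlooks

The results can be summarized as follows.

1. Supervised Hebbian learning has a sharp dataset size $M_c$ at which spurious states appear. It is proportional to $r^{-2}$ and grows logarithmically with $P$.
2. The archetypes are learnt accurately before this happens. Stopping at $M_c$ costs a bit error below $10^{-4}$ for $P=4$, and of order $P^{-3}\log^{-2}P$ for large $P$.
3. Beyond $M_c$, the largest order of a stable mixture at $T=0$ grows linearly with $M$, as long as enough archetypes are available.

The statement $B_N=o(N)$ excludes extensive barriers, but allows shallow configurations that are stable under single flips. Our zero-temperature results require $M\to\infty$, since for fixed $M$ the local fields are discrete. The high-load regime $K\asymp N^{P-1}$, where the crosstalk is itself extensive, remains open.

## Appendix A: Proof of Propositions 1 and 2

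### A.1 The constants

Define
$$\Delta(z,\rho)=2p+\frac{(p-1)\rho}2\big(3+e^{-4z^2}\big)-G(z).$$
The first equation in (3) reads $\Delta(x_P,1/(3x_P^2))=0$.

**Lemma 1.** *The solutions in (3) exist and are unique, and $3<y_P^2<x_P^2<\frac53y_P^2$. Moreover, $\Delta(z,\rho_c)>0$ for $0<z<x_P$, and $\Delta(z,1/(3z^2))<0$ for $z>x_P$.*

*Proof.* The function $J$ increases from $1$ to $\infty$. The first five terms of its series at $\sqrt3$ sum to less than $2.943$, and the rest to less than $0.031$. Thus $J(\sqrt3)<3\le p$ and $y_P^2>3$. The first seven terms at $\sqrt5$ give $J(\sqrt5)>6.6$.

Since $g_0(z)<g_0(3z)\le3g_0(z)$, we have $J<G\le2J$. Hence $\Delta(z,\rho)>0$ for $z\le y_P$ and every $\rho>0$. On $[1,\infty)$ the function $z\varphi(z)$ decreases to zero, so $G$ increases to infinity. Both $\Delta(z,\rho)$ and $\Delta(z,1/(3z^2))$ therefore decrease strictly to $-\infty$ there. This proves everything except the last bound on $x_P^2$.

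The function $t\mapsto\log J(e^t)$ is convex, so $J(\sqrt{5/3}\,z)/J(z)$ is nondecreasing. This ratio exceeds $2.2$ at $z=\sqrt3$. If $x_P^2\ge\frac53y_P^2$, then $G(x_P)>J(x_P)>2.2p$. But then also $x_P^2>5$, and (3) gives $G(x_P)<2p+2p/15$, a contradiction. ∎

### A.2 The stability conditions

Call $h\in(0,\infty)^\ell$, with $\ell\ge2$, *admissible* if the pressure (2) in dimension $\ell$ has zero gradient and negative semidefinite Hessian at $h$. A spurious state gives an admissible point once we delete its zero components and change signs.

Let $W$ have density $1/(2\cosh^2w)$. Then $L_T(t)=\mathbb E|t+TW|$, because both sides have the same derivative and the same asymptote. The variable $W$ is a Gaussian scale mixture [9]. Indeed, its characteristic function is
$$\frac{\pi\omega/2}{\sinh(\pi\omega/2)}=\prod_{j\ge1}\Big(1+\frac{\omega^2}{4j^2}\Big)^{-1}=\mathbb Ee^{-\omega^2V/2},\qquad V=\sum_{j\ge1}\frac{E_j}{2j^2},$$
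where the $E_j$ are independent standard exponentials.

For $h\in(0,\infty)^\ell$, put
$$s=\sqrt\rho\,|h|,\qquad x=h/s,\qquad y=x\cdot\xi .$$
Then $|x|^2=1/\rho$. We order the components so that $x_1\le\dots\le x_\ell$. With $Z$ standard Gaussian and $\xi,Z,W$ independent,
$$F(h)=\mathbb E|h\cdot\xi+sZ+TW|.$$
In particular, $F$ is smooth away from the origin even at $T=0$.

Let $k$ be the density of $Z+TW/s$, and let $g(t)=2\int_0^tk$. With $\lambda=(1+T^2V/s^2)^{-1/2}\in(0,1]$,
$$k(t)=\mathbb E[\lambda\varphi(\lambda t)],\qquad g(t)=\mathbb E\,g_0(\lambda t). \tag{4}$$
Thus $k$ is even, $z\mapsto k(\sqrt z)$ is decreasing and convex, and $g$ is odd and concave on $[0,\infty)$. Set
$$\bar m_\mu=\mathbb E[\xi^\mu g(y)],\qquad c=2\,\mathbb Ek(y).$$

Gaussian integration by parts and $\partial s/\partial h_\mu=\rho x_\mu$ give $\partial_\mu F=\bar m_\mu+\rho cx_\mu$. At a critical point, therefore,
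$$\bar n_\mu=\bar m_\mu+\rho cx_\mu=(sx_\mu)^{1/p}. \tag{5}$$
If $v\perp x$, then $v\cdot\mathbf Z$ is independent of $h\cdot\mathbf Z$. At a critical point this gives
$$s\,\partial_v^2\mathcal A=2\,\mathbb E[(v\cdot\xi)^2k(y)]+\rho c|v|^2-\frac1p\sum_\mu v_\mu^2\frac{\bar n_\mu}{x_\mu}. \tag{6}$$
At an admissible point, (6) is nonpositive for every $v\perp x$.

### A.3 The smallest component

**Lemma 2.** *Let $h$ be admissible, and put $Y=\sum_{\mu\ge2}x_\mu\xi^\mu$.*

*(a) $x_1>y_P$.*

*(b) If $0\le d\le x_1$ and $|Y|\ge x_1-d$ almost surely, then*
$$p<2+\frac{2d}{x_1}\big(J(d)-1\big).$$

*Proof.* Sum (6) over an orthonormal basis of $x^\perp$. The squares $(v\cdot\xi)^2$ add up to $\ell-\rho y^2$. By (5), $\bar n_\mu/x_\mu$ is largest at $\mu=1$. Hence
$$2\,\mathbb E[(\ell-\rho y^2)k(y)]+(\ell-1)\rho c\le\frac{\ell-1}p\Big(\frac{\bar m_1}{x_1}+\rho c\Big).$$
As functions of $|y|$, $y^2$ increases and $k(y)$ decreases, so their covariance is nonpositive. Since $\rho\,\mathbb Ey^2=1$, the first term is at least $(\ell-1)c$. We obtain $pc+(p-1)\rho c\le\bar m_1/x_1$, and in particular
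$$p\,c\,x_1<\bar m_1. \tag{7}$$
Averaging over $\xi^1$ gives
$$\bar m_1=\mathbb E\int_{-x_1}^{x_1}k(Y+t)\,dt,\qquad c=\mathbb E[k(Y+x_1)+k(Y-x_1)]. \tag{8}$$

Let $S$ be any symmetric variable independent of $Z$. The density of $Z+S$ is $f(t)=\varphi(t)\,\mathbb E[e^{-S^2/2}\cosh(tS)]$. Thus $f/\varphi$ is nondecreasing on $[0,\infty)$, and
$$\int_0^zf\le zJ(z)f(z)\qquad(z\ge0). \tag{9}$$
For $S=Y+TW/s$, (8) reads $\bar m_1=2\int_0^{x_1}f$ and $c=2f(x_1)$. Now (7) and (9) give $J(x_1)>p$, which proves (a).

For (b), condition on $Y$ and put $d'=(x_1-|Y|)_+\le d$. Split the interval $[|Y|-x_1,|Y|+x_1]$ into its part in $[-d',d']$ and the rest. Apply (9) with $f=k$ to the first part, and monotonicity of $k$ to the rest. This yields
$$\int_{|Y|-x_1}^{|Y|+x_1}k\le\big[2x_1+2d'(J(d')-1)\big]\,k(|Y|-x_1).$$
By (8), $\bar m_1\le[2x_1+2d(J(d)-1)]\,c$. Together with (7), this proves (b). ∎

*Proof of Proposition 2(i).* By Lemma 2(a), $1/\rho=|x|^2>\ell y_P^2$. By Lemma 1, $1/y_P^2<5\rho_c$. If $\ell=2$, then $|Y|=x_2\ge x_1$, and Lemma 2(b) with $d=0$ gives $p<2$, which is false. ∎

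### A.4 Mixtures of three archetypes

**Lemma 3.** *If $h$ is admissible and $\ell=3$, then*
$$\mathbb E\big[\lambda\varphi(\lambda x_1)\,\Delta(\lambda x_1,\rho)\big]\le0.$$

*Proof. Step 1: the two smallest components are equal.* Lemma 2(b) with $d=0$ excludes $x_3\ge x_1+x_2$. So each $x_\mu$ is less than $\Sigma/2$, where $\Sigma=x_1+x_2+x_3$. Enumerating the signs gives
$$\bar m_\mu=\frac14\Big[g(\Sigma)+\sum_\nu g(\Sigma-2x_\nu)\Big]-\frac12g(\Sigma-2x_\mu).$$
By (5), the function
$$\Gamma(z)=\rho cz-\tfrac12g(\Sigma-2z)-(sz)^{1/p}$$
takes the same value at $x_1,x_2,x_3$. It is strictly convex on $(0,\Sigma/2)$, so at most two of these numbers are distinct.

Suppose that $x_1<x_2=x_3$. Strict convexity gives
$$0<\Gamma'(x_3)=\rho c+2k(x_1)-\frac{\bar n_3}{px_3}.$$
But (6) with $v=(0,1,-1)$ equals $2\Gamma'(x_3)$, contradicting admissibility. Hence $x=(u,u,tu)$ with $1\le t<2$.

*Step 2: a test direction.* For this $x$,
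$$c=\tfrac12\big[k((2+t)u)+2k(tu)+k((2-t)u)\big].$$
By concavity of $g$,
$$\bar m_1=\tfrac14\big[g((2+t)u)+g((2-t)u)\big]\le\tfrac14\big[g(3u)+g(u)\big].$$
Take $v=(t,t,-2)\perp x$, and put $Q=2+(t+1)^2$. Then $|v|^2=2t^2+4\ge Q$, and
$$\mathbb E[(v\cdot\xi)^2k(y)]\ge I:=2k(tu)+(t+1)^2k((2-t)u).$$
By (5) and $p\ge3$,
$$\sum_\mu v_\mu^2\frac{\bar n_\mu}{x_\mu}=\frac{\bar n_1}u\big(2t^2+4t^{1/p-1}\big)\le\frac{\bar n_1}u\big(2t^2+4t^{-2/3}\big)\le Q\,\frac{\bar n_1}u .$$
The last inequality holds because $t^2-2t-3+4t^{-2/3}$ is convex, zero at $t=1$ and negative at $t=2$. Thus (6) implies
$$\frac{2p}Q\,I+(p-1)\rho c\le\frac{g(u)+g(3u)}{4u}. \tag{10}$$

*Step 3: comparison with the symmetric mixture.* Let $-\kappa<0$ be the slope at $z=1$ of the convex decreasing function $z\mapsto k(u\sqrt z)$. Its slope is at least $-\kappa$ for all $z\ge1$. Hence
$$\begin{aligned}k(tu)&\ge k(u)-\kappa(t^2-1),\\ k((2-t)u)&\ge k(u)+\kappa(t-1)(3-t),\\ k((2+t)u)&\ge k(3u)-\kappa(t-1)(t+5).\end{aligned}$$
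Since $(t+1)(3-t)\ge3$ on $[1,2]$, we get
$$I\ge Qk(u)+\kappa(t^2-1),\qquad c\ge\tfrac12\big[3k(u)+k(3u)\big]-2\kappa(t^2-1).$$
The terms containing $\kappa$ contribute $2\kappa(t^2-1)\,[p/Q-(p-1)\rho]$ to the left side of (10). This is nonnegative, because Lemmas 1 and 2(a) give
$$\rho Q=\frac Q{u^2(2+t^2)}\le\frac2{u^2}<1.$$
Therefore
$$2pk(u)+\frac{(p-1)\rho}2\big[3k(u)+k(3u)\big]-\frac{g(u)+g(3u)}{4u}\le0.$$
By (4), this is the claim. ∎

### A.5 Exclusion above the threshold

**Lemma 4.** *If $\rho\ge\rho_c$ and $h$ is admissible, then $\rho=\rho_c$, $T=0$, $\ell=3$ and $h_1=h_2=h_3$.*

*Proof.* By Lemmas 1 and 2(a),
$$\ell x_1^2\le|x|^2\le3x_P^2<5y_P^2<5x_1^2.$$
So $\ell\le4$. The case $\ell=2$ was excluded in A.3.

Suppose that $\ell=4$. Then $x_4^2<2x_1^2$, so
$$|Y|\ge x_2+x_3-x_4>(2-\sqrt2)x_1>x_1/2.$$
Apply Lemma 2(b) with $d=x_1/2$, for which $d^2\le|x|^2/16<\frac5{16}y_P^2$. The series shows that $(J(z)-1)/z^2$ increases, so $J(d)-1\le\frac5{16}(p-1)$. We get $p<2+\frac5{16}(p-1)$, which is false for $p\ge3$.

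Thus $\ell=3$, and $\lambda x_1\le x_1\le(3\rho)^{-1/2}\le x_P$. By Lemma 1,
$$\Delta(\lambda x_1,\rho)\ge\Delta(\lambda x_1,\rho_c)\ge0,$$
and the last inequality is strict unless $\lambda x_1=x_P$. Lemma 3 forces $\lambda x_1=x_P$ almost surely. This gives $T=0$, $\rho=\rho_c$ and $x_1=x_2=x_3$. ∎

We also need to control the directions outside the support. If $h\ne0$, the function $t\mapsto\mathbb EL_T(t+h\cdot\hat\eta)$ is even, and its second derivative is at most $2\varphi(0)/(\sqrt\rho|h|)$. Also, $\sum_\mu|h'_\mu|^q\ge|h'|^q$ because $q<2$. So, whenever $h$ and $h'$ have disjoint supports,
$$\mathcal A(h+h')\le\mathcal A(h)+\frac{1+\rho}{\sqrt\rho\,|h|}\,|h'|^2-\frac1q|h'|^q. \tag{11}$$
In particular, a nonzero local maximum within a coordinate subspace is a stable state in $\mathbb R^K$.

*Proof of Proposition 1(i).* By Lemma 4, only the case $\rho=\rho_c$, $T=0$, $\ell=3$ remains. At $T=0$ the gradient of $F$ is constant along rays, so $(0,\infty)^3$ contains exactly one symmetric critical point.

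Suppose that this point is a local maximum. It must be strict, since a nearby point with the same value would be another local maximum, contrary to Lemma 4. But $\mathcal A$ is jointly continuous in $(h,\rho)$. A strict local maximum would therefore give a local maximum in $(0,\infty)^3$ for $\rho$ slightly above $\rho_c$, again contrary to Lemma 4.

Finally, on a coordinate axis $\mathcal A_{\rho,0}(h)=|h|\,\mathbb E|\hat\eta^1|-|h|^q/q$. Together with (11), this identifies the stable states at $T=0$. ∎

*Proof of Corollary 1.* Write $F_M$ for the version of $F$ with exact class averages. It is even in each variable, and $0\le\partial_\mu^2F_M\le(1+\rho)/T$. At a critical point,
$$|h_\mu|^{1/p}=|\partial_\mu F_M|\le\frac{1+\rho}T|h_\mu|,\qquad \sum_\mu|h_\mu|^{2/p}=|\nabla F_M|^2\le1+\rho.$$
The second bound is Bessel's inequality. So the nonzero components are bounded away from $0$ and $\infty$, and the order is bounded, uniformly in $M$ and $K$.

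In each fixed dimension, $F_M\to F$ locally uniformly together with two derivatives, by the central limit theorem and uniform moment bounds. Spurious states along a sequence $M\to\infty$ would thus have an admissible limit point with $T>0$. This contradicts Lemma 4. ∎

### A.6 Existence below the threshold

*Proof of Propositions 2(ii) and 1(ii).* It suffices to prove the former, since the latter is the case $\ell=3$. First take $T=0$. By homogeneity of $F$, there is a symmetric critical point $h^*\in(0,\infty)^\ell$. Its normalized components all equal $u=(\ell\rho)^{-1/2}>x_P$.

The Hessian at $h^*$ is permutation invariant. Its radial eigenvalue is negative, because $F$ is linear along rays. Put $Y'=u\sum_{\mu\ge3}\xi^\mu$. By (6) with $v=(1,-1,0,\dots,0)$, the remaining eigenvalue is negative if and only if
$$2p\,\mathbb E\varphi(Y')+(p-1)\rho c<\bar m_1/u. \tag{12}$$
For $\ell=3$ this reads $\Delta(u,1/(3u^2))<0$, which holds by Lemma 1.

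Let $\ell\ge5$, and put $\alpha=\mathbb P(|Y'|=u)$. Symmetrizing in $\xi^1$ and $\xi^2$ gives
$$\bar m_1=\tfrac14\mathbb E\big[g_0(2u+|Y'|)+g_0(2u-|Y'|)\big]\ge\alpha u\varphi(u)G(u),$$
since the integrand is nonnegative. Both $Y'$ and $y$ take values in the odd multiples of $u$, with atoms of mass at most $\alpha/2$. Hence $\mathbb E\varphi(Y')$ and $c/2$ are both at most $\alpha\varphi(u)(1+2e^{-4u^2})$. As $\rho\le1/(5u^2)$, condition (12) follows from
$$\Big[2p+\frac{2(p-1)}{5u^2}\Big]\big(1+2e^{-4u^2}\big)\le2p+\frac{p-1}{2u^2}<G(u).$$
The second inequality here follows from Lemma 1. The first holds because the square bracket is at most $4(p-1)$, and $80u^2e^{-4u^2}<1$ for $u^2\ge3$.

Combining the negative definite Hessian with (11), we find $\gamma>0$ and $0<d_0<h_1^*/4$, independent of $K$, such that
$$\mathcal A_{\rho,0}(h)\le\mathcal A_{\rho,0}(h^*)-\gamma|h-h^*|^2\qquad\text{for }h\in\mathbb R^K,\ |h-h^*|\le2d_0. \tag{13}$$
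We have $0\le\mathcal A_{\rho,T}-\mathcal A_{\rho,0}\le T\log2$. For small $T$, the maximum of $\mathcal A_{\rho,T}$ over this ball is therefore attained in its interior. If $d_0$ is small enough, (11) shows that the maximizer has the same support as $h^*$. Changing the support and the signs gives $2^\ell\binom K\ell$ distinct stable states. ∎

## Appendix B: Proof of Proposition 3

We write "w.h.p." for "with probability tending to one". Put $C_0=2+\rho$, and define
$$F_N(h)=\frac1N\sum_iL_T(h\cdot\hat\eta_i),\qquad \mathcal A_N(h)=F_N(h)-\frac1q\sum_\mu|h_\mu|^q,$$
$$\mathcal E(\sigma,h)=h\cdot n(\sigma)-\frac1q\sum_\mu|h_\mu|^q.$$
Then $\mathcal E(\sigma,h)\le\mathcal A_N(h)$. At $T=0$, equality holds when $\sigma_i\,h\cdot\hat\eta_i\ge0$ for all $i$. Let $D(\ell,R)$ be the set of $h\in\mathbb R^K$ with at most $\ell$ nonzero components and $|h|\le R$.

### B.1 Reduction to finitely many overlaps

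**Lemma 5.** *Fix $\ell$, $R$ and $T\ge0$.*

*(a) W.h.p., $N^{-1}\sum_i(h\cdot\hat\eta_i)^2\le C_0|h|^2$ for all $h$ with at most $\ell$ nonzero components. Consequently, $\sum_{\mu\in A}n_\mu(\sigma)^2\le C_0$ for all $\sigma$ and all $|A|\le\ell$.*

*(b) $\sup_{D(\ell,R)}|F_N-F|\to0$ in probability.*

*(c) Fix a finitely supported $h$, nonzero if $T=0$. In probability, all subgradients of $F_N$ at $h$ approach $\nabla F(h)$ in the supremum norm, uniformly over relabellings of the archetypes.*

*Proof.* Hoeffding's lemma gives
$$\mathbb Ee^{t\hat\eta_i^\mu}\le\exp\Big[\frac{t^2}2\Big(1+\frac1{r^2M}\Big)\Big],$$
so the entries are uniformly sub-Gaussian. By Bernstein's inequality and a union bound, $N^{-1}\sum_i\hat\eta_i^\mu\hat\eta_i^\nu\to(1+\rho)\delta_{\mu\nu}$ uniformly in $\mu,\nu$. This and Cauchy–Schwarz give (a).

For fixed $h$, the mean of $F_N(h)$ tends to $F(h)$, and deviations of fixed size from the mean have exponentially small probability. There are polynomially many supports. On each of them, $F_N$ and $F$ are $\sqrt{C_0}$-Lipschitz by (a). A fixed finite net on each support gives (b).

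By convexity, the $\nu$-th component of a subgradient lies between the left and right difference quotients of $F_N$ in the direction $e_\nu$. Apply (b), and then let the step tend to zero. Only finitely many distinct functions $t\mapsto F(h+te_\nu)$ occur, and each is differentiable at zero. This gives (c). ∎

The next estimate controls the crosstalk through exponential moments, in the spirit of Newman [10].

**Lemma 6.** *Let $\epsilon>0$, and let $\delta>0$ be sufficiently small. Put $\ell_0=\lceil C_0/\delta^2\rceil$ and*
$$h_\mu(\sigma)=n_\mu(\sigma)^p\,\mathbf 1\{|n_\mu(\sigma)|>\delta\}.$$
*W.h.p., for all $\sigma$ and all $h$ with at most $\ell_0$ nonzero components, $h(\sigma)\in D(\ell_0,C_0^{p/2})$ and*
$$\mathcal E(\sigma,h)-\epsilon\le-\mathcal H(\sigma)/N\le\mathcal E(\sigma,h(\sigma))+\epsilon. \tag{14}$$
*Moreover, w.h.p. every single flip changes $h(\sigma)$ by at most $\epsilon$ in Euclidean norm.*

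*Proof.* Apply Lemma 5(a) with $\ell=2\ell_0$. It shows that $A(\sigma)=\{\mu:|n_\mu(\sigma)|>\delta\}$ has at most $\ell_0$ elements, and that $|h(\sigma)|\le C_0^{p/2}$.

A flip $\sigma\to\sigma'$ changes each overlap by at most $2\sqrt{C_0/N}$. On $A(\sigma)\cup A(\sigma')$, truncation changes each of the two vectors $(n_\mu^p)$ by at most $\delta^{p-1}\sqrt{C_0}$. This proves the last assertion.

Write $-\mathcal H/N=P^{-1}\sum_\mu U_\mu$, where $U_\mu$ is $N^{-P}$ times the inner sum in (1). Let $\Omega_\mu$ be the event $\sum_i(\hat\eta_i^\mu)^2\le C_0N$. On $\Omega_\mu$, the $j$-th power sum of the numbers $\hat\eta_i^\mu\sigma_i/N$ has modulus at most $(C_0/N)^{j/2}$ for $j\ge2$. Newton's identities then give
$$|U_\mu-n_\mu^P|\le C\sum_{j=2}^P|n_\mu|^{P-j}N^{-j/2}\le\frac{C'}N,\qquad |U_\mu|\le C'\big(n_\mu^P+N^{-P/2}\big). \tag{15}$$

Fix $\sigma$, and put $U'_\mu=U_\mu\mathbf 1_{\Omega_\mu}\mathbf 1\{|n_\mu|\le\delta\}$. These variables are independent. We have $\mathbb EU_\mu=0$ and $\mathbb EU_\mu^2=O(N^{-P})$, and the discarded event has exponentially small probability. So $\mathbb EU'_\mu$ is exponentially small.

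By (15), $N|U'_\mu|\le C'(\delta^{P-2}Nn_\mu^2+1)$. The variable $\sqrt N\,n_\mu$ is uniformly sub-Gaussian. For $\delta$ small in terms of $\epsilon$, it follows that
$$\mathbb E\big[(U'_\mu)^2e^{N|U'_\mu|/\epsilon}\big]=O(N^{-P}).$$
Using $e^z\le1+z+z^2e^{|z|}$, we get $\mathbb Ee^{\pm NU'_\mu/\epsilon}\le1+O(N^{2-P})$. Markov's inequality gives, uniformly in $\sigma$,
$$\mathbb P\Big(\Big|\sum_\mu U'_\mu\Big|>\epsilon\Big)\le2\exp\big(-N+O(KN^{2-P})\big)=e^{-N+o(N)}.$$

Take a union bound over the $2^N$ configurations, and apply (15) to the indices in $A(\sigma)$. W.h.p., $-\mathcal H(\sigma)/N$ is then within $\epsilon/2$ of
$$\frac1P\sum_{\mu\in A(\sigma)}n_\mu^P=\mathcal E(\sigma,h(\sigma))$$
for every $\sigma$. Finally, Young's inequality gives
$$\mathcal E(\sigma,h)\le\frac1P\sum_{\mu:\,h_\mu\ne0}n_\mu^P\le\mathcal E(\sigma,h(\sigma))+C_0\delta^{P-2}.$$
This proves (14). ∎

### B.2 The case $\rho\ge\rho_c$

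Fix $T\ge0$ and $0<\epsilon<1/10$. Since
$$\mathcal A(h)\le T\log2+\sqrt{1+\rho}\,|h|-|h|^q/q,$$
we may choose $R\ge C_0^{p/2}$ such that $\mathcal A<-1$ outside the ball of radius $R$. We work on the events of Lemmas 5 and 6, with $|\mathcal A_N-\mathcal A|\le\epsilon$ on $D=D(\ell_0,R)$.

**Chains to non-spurious states.** Call two points of $D$ *adjacent* if their distance is at most $\theta$. By Lemma 5(a), we can choose $\theta>0$ independently of $N$ so that adjacent points satisfy $|\mathcal E(\sigma,h)-\mathcal E(\sigma,h')|\le\epsilon$ for all $\sigma$.

Let $\mathcal G$ be the set of points of $D$ with coordinates in $(\theta/\sqrt{\ell_0})\mathbb Z$ and with $\mathcal A\ge-1/2$. Its size is polynomial in $N$. Rounding $h(\sigma)$ towards zero gives an adjacent grid point $h^0$, with
$$\mathcal A(h^0)\ge\mathcal E(\sigma,h(\sigma))-2\epsilon\ge-2\epsilon.$$
So $h^0\in\mathcal G$, and by (14),
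$$-\mathcal H(\sigma)/N\le\mathcal E(\sigma,h^0)+2\epsilon. \tag{16}$$

For any $h^0\in\mathcal G$, consider the coordinate subspace of its support, or the first axis if $h^0=0$. In this subspace, take the connected component of $\{\mathcal A>\mathcal A(h^0)-\epsilon\}$ that contains $h^0$. It is open, path connected and contained in $D$. The maximum of $\mathcal A$ over its closure is attained inside it.

This maximizer is a stable state in $\mathbb R^K$. If it is nonzero, this follows from (11). It can be zero only when $T>0$, in which case the origin is stable. By Proposition 1(i), it is not spurious.

We thus obtain a chain $h^0,\dots,h^{j_0}$ of successively adjacent points, ending at a non-spurious stable state, with
$$\mathcal A_N(h^j)\ge\mathcal A_N(h^0)-3\epsilon\qquad\text{for all }j. \tag{17}$$
Up to relabelling, the starting points belong to a fixed finite set. We may therefore take the chains from a fixed finite family, and $j_0$ is bounded independently of $N$.

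**The barrier.** Take $T=0$, and start from $\sigma$ with $h^0$ as in (16). For $j=0,\dots,j_0$ in turn, flip one at a time the neurons with $\sigma_i\,h^j\cdot\hat\eta_i<0$.

During stage $j$, the quantity $\mathcal E(\cdot,h^j)$ increases to $\mathcal A_N(h^j)$. By adjacency and (17), it starts from at least $\mathcal E(\sigma,h^0)-4\epsilon$. By (14) and (16), the energy never exceeds $\mathcal H(\sigma)+7\epsilon N$. The last point $h^{j_0}$ has order one, so the path ends at a majority configuration. Hence $B_N\le7\epsilon N$ w.h.p.

**The hitting time.** Take $T>0$. We compare the Gibbs measure with a mixture of product measures, an idea familiar from Markov chain decomposition [11]. Put $w=e^{-\mathcal H/T}$ and $\Lambda=e^{\epsilon N/T}$, and write
$$w_h=e^{N\mathcal E(\cdot,h)/T}=e^{N\mathcal A_N(h)/T}\,\pi_h.$$
Here $\pi_h$ is a product probability measure, under which $n$ has mean $\nabla F_N(h)$. By (14) and (16),
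$$w_h\le\Lambda w\quad(h\in D),\qquad w\le\Lambda^2\sum_{h\in\mathcal G}w_h. \tag{18}$$
For a positive weight $\nu$, define
$$\mathcal D_\nu(f)=\sum_{\{\sigma,\sigma'\}}\min\big(\nu(\sigma),\nu(\sigma')\big)\big(f(\sigma)-f(\sigma')\big)^2,$$
where the sum is over the edges of the cube. Then $\mathcal D_w$ is the unnormalized Dirichlet form of the Metropolis dynamics.

Let $f$ vanish on the target set of $\tau_\zeta$. Fix $h^0\in\mathcal G$, and write $\pi_j=\pi_{h^j}$ along its chain. The Efron–Stein inequality, (17) and (18) give
$$\operatorname{Var}_{\pi_j}f\le\mathcal D_{\pi_j}(f)\le\Lambda^4e^{-N\mathcal A_N(h^0)/T}\,\mathcal D_w(f)=:V_0.$$
Adjacency gives $\pi_j\le\Lambda^2\pi_{j+1}$, and hence
$$|\pi_jf-\pi_{j+1}f|^2\le\pi_j\big[(f-\pi_{j+1}f)^2\big]\le\Lambda^2V_0.$$

By Lemma 5(c), Hoeffding's inequality under $\pi_{j_0}$ and a union bound over the $K$ overlaps, the target set has $\pi_{j_0}$-probability at least $1/2$. This holds w.h.p. for all chains at once. Thus $(\pi_{j_0}f)^2\le2V_0$, and so $\pi_0(f^2)\le C\Lambda^2V_0$. Summing over $h^0\in\mathcal G$ with (18) gives
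$$\sum_\sigma w(\sigma)f(\sigma)^2\le C|\mathcal G|\Lambda^8\,\mathcal D_w(f).$$

The dynamics killed on the target set therefore decays in $L^2(w)$ at a rate $\lambda_0\ge(C|\mathcal G|\Lambda^8)^{-1}$. By (14), $|\mathcal H|=O(N)$, so
$$\mathbf P_\sigma(\tau_\zeta>t)\le\Big(\frac{\sum_{\sigma'}w(\sigma')}{w(\sigma)}\Big)^{1/2}e^{-\lambda_0t}\le e^{O(N)-\lambda_0t}.$$
Hence $t_N(\zeta)\le1+O(N)/\lambda_0\le e^{9\epsilon N/T}$ w.h.p. As $\epsilon$ is arbitrary, (i) follows.

### B.3 The case $\rho<\rho_c$

Let $h^*$, $\gamma$ and $d_0$ be as in (13), with $\ell=3$, and put $b_0=\gamma d_0^2$. Apply Lemmas 5 and 6 at $T=0$, with $\epsilon<\min(d_0,b_0/8)$ and $\delta<(h_1^*)^{1/p}$.

Let $\sigma_i^*=\operatorname{sign}(h^*\cdot\hat\eta_i)$, with ties broken arbitrarily. Then $n(\sigma^*)$ is a subgradient of $F_N$ at $h^*$. By Lemma 5(c), $|h(\sigma^*)-h^*|<d_0$ w.h.p. Define
$$\mathcal S=\{\sigma:\ d_0\le|h(\sigma)-h^*|\le2d_0\}.$$
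By (13), (14) and Lemma 5(b), w.h.p.
$$\mathcal H(\sigma)-\mathcal H(\sigma^*)\ge(b_0-4\epsilon)N\ge b_0N/2\qquad\text{for all }\sigma\in\mathcal S.$$

Any configuration with $|h(\sigma)-h^*|\le2d_0$ has three overlaps larger than $\zeta_0=(h_1^*/2)^{1/p}$. Majority configurations w.h.p. have at most one such overlap, by Lemma 5(c) at $\pm e_\mu$. The same holds on the target set of $\tau_\zeta$ when $\zeta<\zeta_0$. A flip moves $h(\sigma)$ by less than $d_0$, so every path from $\sigma^*$ to either set meets $\mathcal S$. Therefore $B_N\ge b_0N/2$.

The total flip rate is at most $N$. So the stationary dynamics visits $\mathcal S$ by time $t$ with probability at most $1+Nt$ times the Gibbs mass of $\mathcal S$. Conditioning on the initial state gives
$$\mathbf P_{\sigma^*}(\tau_\zeta\le t)\le(1+Nt)\,2^Ne^{-b_0N/(2T)}.$$
For $T<T_0=b_0/4$ and $t=e^N$, this tends to zero. Part (ii) follows with $b=\min(b_0,1)/2$. ∎
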